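# Robot Routing with a Fixed Inverse-Square Decay Profile Is Tower-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robot routing problem of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani, a robot walks on a directed graph and collects rewards that accumulate and decay at the nodes. Their general model allows an arbitrary decay profile. We study the fixed profile $1,\frac12,\frac16,\frac1{12},\dots$, under which a unit-rate node revisited after $g$ steps yields $2-1/g$.

For this profile, we show that the exact limit-average value decision problem is Tower-complete, even when all nodes have the same rate. Optimal finite-memory strategies always exist, but the memory they need can be a tower of exponentials whose height is a fixed positive power of the number of nodes. Hence no algorithm with elementary running time solves the general model exactly.

## 1 Introduction

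Patrolling, maintenance and data collection all require an agent to return to the same locations indefinitely, and the value of a visit depends on the time since the previous one. The *robot routing problem* [4] models this by rewards that are generated at every node of a graph and fade until they are collected. Its basic version has geometric decay. In its general version [4, Section 5], a *decay profile* $\Gamma$ gives the fraction $\Gamma(i)$ of a reward that survives for $i$ steps.

As an example, consider a shuttle serving passengers whose patience is heavy-tailed: a fraction $1/(i(i+1))$ of them is still waiting after $i\ge1$ steps. If one passenger arrives at each stop per step, a visit after $g$ steps collects $2-1/g$ passengers in expectation. The driver therefore has to find a walk in a directed graph that minimizes the average reciprocal return time.

The results of [4] suggest that the choice of profile matters little. The finite-horizon problem remains NP-complete for unary horizons, and the infinite-horizon value can still be approximated on a truncated graph. That paper closes by asking whether finite memory suffices for the infinite horizon, and whether the value can be computed exactly.

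We answer both questions for the profile above. The answers are positive, but neither the memory nor the running time has an elementary bound. The key observation is that unit fractions with denominators at most $P$ can cancel to leave a prescribed number that is exponentially small in a power of $P$. Such a small profit makes it optimal to revisit some node at exponentially long, exactly determined intervals. These intervals implement larger counters, which organize the next cancellation.

**Related work.** Dimitrova et al. [4] prove NP-hardness of the infinite-horizon problem for geometric decay. The closest later work is by Klaška, Kučera, Musil and Řehák [10]. Their payoffs are eventually affine functions of the return time, given as part of the input. They prove PSPACE-hardness and show that optimal periods are at most singly exponential. With hard revisit deadlines, cyclic UAV routing [8] and pinwheel scheduling [6] are PSPACE-complete. In all three models only boundedly many ages of a node need to be distinguished. In ours every age matters, and we know of no earlier non-elementary lower bound for a problem of this kind.

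We use several known ideas. The preference of convex costs for equal spacing is standard in maintenance scheduling [1] and recharging bandits [9]. Building each counter from a smaller one follows Stockmeyer [13] and the amplifiers of Czerwiński et al. [3]. Wojtczak [14] uses fractions with distinct prime denominators in NP-hardness proofs, and Chinese remaindering in logarithmic space is developed in [2]. Our last reduction starts from a weighted form of Orlin's periodic satisfiability [11], whose unweighted form is used in [8]. The additional difficulty here is that the robot can break any timing rule for a tiny penalty, so each violation must be shown to gain even less.

**Contributions.** All results concern the single profile above.

- For nonnegative rational rates, an ultimately periodic optimal path exists, and the value can be computed in time bounded by a tower of polynomial height.
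- The value decision problem is Tower-hard, already on strongly connected directed graphs with all rates equal to $1$.
- On infinitely many such graphs, every optimal strategy needs a number of memory states that is a tower of height $|V|^{\Omega(1)}$.

## 2 Problem Formulation

**Preliminaries and notation.** Let $G=(V,E)$ be a finite directed graph in which every node has a successor. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^*x$ be the least $k$ with $\mathrm{tow}(k)\ge x$. The class Tower consists of the problems decidable in time $\mathrm{tow}(f(n))$ for some elementary $f$. Hardness refers to elementary many-one reductions [12].

**Reward functions.** For a path $\pi=v_0v_1\dots$, let $g_t$ be the time since the previous visit to $v_t$, or $t+1$ if there was none. We call $g_t$ the *gap* at $t$, and also use this word for the interval between the two visits. Given rates $\lambda:V\to\mathbb Q_{\ge0}$, the expected reward at time $t$ is $\lambda(v_t)\sum_{i=0}^{g_t-1}\Gamma(i)$. (The display in [4, Section 5] has upper index $t-g_t-1$. We use $g_t-1$, in agreement with the proof that follows it and with the geometric case.) Throughout,
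$$\Gamma(0)=1,\qquad \Gamma(i)=\frac1{i(i+1)}\quad(i\ge1).$$
This sequence decreases strictly to $0$, as required in [4]. The sum telescopes, so the limit-average reward is
$$r_{\mathsf{av}}(\pi)=\liminf_{N\to\infty}\frac1{N+1}\sum_{t=0}^N\lambda(v_t)\Bigl(2-\frac1{g_t}\Bigr).$$
The *value* $R_{\mathsf{av}}(v)$ is its supremum over the paths starting at $v$.

**Closed walks and costs.** We regard a closed walk $C$ as a cyclic word and measure its gaps in its periodic repetition. Its *cost* is $c(C)=\sum_t\lambda(v_t)(1/g_t-2)$, summed over one period. Its *mean* is $c(C)/|C|$. A path that eventually repeats $C$ has reward $-c(C)/|C|$.

**Example 1.** Take the graph of [4] formed by the cycles $abc$ and $ad$, with $\lambda\equiv1$. Repeating $abc$ gives reward $2-\frac13$. The walk $abcad$ has gaps $2,5,5,3,5$ and gives the larger reward $2-\frac{43}{150}$.

**Problem statement.** The *value decision problem* asks, given $G$, $\lambda$, $v_0$ and a rational $R$, whether $R_{\mathsf{av}}(v_0)\ge R$.

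**Paths as strategies.** As in [4], strategies are deterministic. A strategy with $B$ memory states determines the next node and state from the current ones. Its path eventually repeats a closed walk of length at most $B|V|$.

## 3 Infinite Horizon Rewards: Computing $R_{\mathsf{av}}(v)$

Scale the rates to integers, and put $\Lambda=1+\sum_v\lambda(v)$ and $n=\max(2,|V|)$. This section establishes the upper bounds.

**Theorem 2.** *From every node there is an optimal path that eventually repeats a closed walk of length at most $\mathrm{tow}(O(n^2)+\log^*\Lambda)$. In particular, the value is rational and computable, and the value decision problem is in Tower.*

We first record what happens when a closed walk is split.

**Lemma 3.** *Let $C=xy$ be a closed walk, with $x$ and $y$ nonempty.*

1. *If $x$ and $y$ are closed walks, then $c(x)+c(y)\le c(C)+2\Lambda$.*
2. *If $x$ and $y$ are preceded in $C$ by the same $h\ge1$ nodes, then both are closed walks. Every position has the same $h$ predecessors in its own closed walk as in $C$.*

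*Proof.* For (1), only the first occurrence of each node in $x$, and in $y$, can change its gap. For (2), let $u$ be the common word of predecessors. Both $ux$ and $uy$ end in $u$, so $u$ is a suffix of all high powers of $x$ and of $y$. ∎

The next lemma bounds the length needed to beat a threshold strictly. Its proof is in Appendix A.

**Lemma 4.** *Let $\theta$ be a rational with denominator $q$. If some closed walk has mean below $\theta$, then so does one of length at most $\mathrm{tow}(O(n)+\log^*(q\Lambda))$.*

*Proof of Theorem 2.* We show by induction on $s$ that every subgraph with $s$ nodes that has a closed walk has one of least mean, of length at most some bound $M_s$.

Let $\theta$ be the least mean of a closed walk that misses a node of the subgraph, or $\theta=1$ if there is no such walk. Its denominator $q$ is at most $M_{s-1}\cdot M_{s-1}!$, where $M_0=1$. If no closed walk has mean below $\theta$, we are done. Otherwise Lemma 4 gives one of length at most $N$, where $N$ is the bound in that lemma. Its mean is at most $\theta-\epsilon$, with $\epsilon=1/(qN\cdot N!)$.

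Call a closed walk *reduced* if its mean is at most $\theta-\epsilon$ and all shorter closed walks have larger mean. Every closed walk is matched or beaten by a reduced one. It therefore suffices to bound the length of a reduced walk $C$. Let $\mu$ be its mean.

Suppose that $C=xy$, where $x,y$ are closed walks and $x$ misses a node. By Lemma 3(1),
$$(\mu+\epsilon)|x|+\mu|y|\le c(x)+c(y)\le\mu|C|+2\Lambda,$$
so $|x|\le2\Lambda/\epsilon$. Thus two occurrences of a node strictly inside a gap are at distance at most $2\Lambda/\epsilon$. Every gap is therefore at most $h=n(2\Lambda/\epsilon+1)$.

If $|C|>n^h$, Lemma 3(2) splits $C$ into two shorter closed walks with the same total cost, which is impossible. So we may take $M_s=\max(M_{s-1},n^h)$. Each induction step adds $O(n)$ to the height of the tower.

Finally, any infinite path visits some node infinitely often. Up to a bounded error, its reward until any such visit is $-c(C)$, where $C$ is the closed walk traversed since the first visit. Hence no path beats the best reachable closed walk. That walk can be found by enumeration. ∎

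## 4 Hardness of Exact Value and Path Computation

In this section $\lambda\equiv1$. We prove the following lower bounds.

**Theorem 5.** *For the profile $\Gamma$ and strongly connected directed graphs with $\lambda\equiv1$:*

1. *The value decision problem is Tower-hard.*
2. *There is an $\eta>0$ such that, for infinitely many $n$, some graph with $n$ nodes has no optimal strategy with fewer than $\mathrm{tow}(\lfloor n^\eta\rfloor)$ memory states.*

We work with Boolean transition systems that carry costs. We replace counters by small prices, and small prices by exponentially smaller counters. After repeating these two steps, we encode the resulting system in a graph.

### 4.1 Small Numbers from Short Gaps

The identity $\frac12+\frac13+\frac15-1=\frac1{30}$ obtains $\frac1{30}$ from gaps of total length $10$. We need a general version of it.

Given $r\ge1$, let $P^+$ be the product of the primes $p$ with $p^{r+2}\le P$. By the prime number theorem,
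$$P^+\ge2^{P^{1/(r+2)}}\quad\text{for all large }P.\tag{1}$$
Let $\sigma$ be the least product of an initial segment of the primes that is at least $P^4$. If $P^+\ge P^4$, then $\sigma$ divides $P^+$ and $\sigma<P^5$.

**Lemma 6.** *Let $Q=P^+\ge P^4$, and let $w=\sum_{j=0}^{r+1}a_jQ^{-j}$ with integers $a_j$ satisfying $\sum|a_j|<\sigma/4$. There are positive integers $g_1,\dots,g_m$ with sum $\sigma$, and an integer $J\in[0,\sigma]$, such that*
$$\sum_{i=1}^m\frac1{g_i}-J=\frac w\sigma.$$
*Suppose that $(r,a_0,\dots,a_{r+1})$ is encoded by a number $a<P$. Then from $P$ and $a$ one can compute $\sigma$ and $J$, and test whether a given number is a partial sum of the $g_i$, in space $O(\log P)$. The implied constant is independent of $r$.*

*Proof.* Write $N=\sigma Q^{r+1}=\prod_pm_p$, where $m_p\in\{p^{r+1},p^{r+2}\}$. Then $m_p\le P$. Put $A=wQ^{r+1}\in\mathbb Z$, and choose $u_p\in[0,m_p)$ with $u_pN/m_p\equiv A\pmod{m_p}$. By the Chinese remainder theorem, $\sum_pu_p/m_p-A/N$ is an integer.

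List $u_p$ copies of $m_p$ for each $p$ in increasing order. Their sum is at most $P^3$. Append ones until the sum is $\sigma$. Then $J=\sum1/g_i-w/\sigma$ is an integer. It lies in $[0,\sigma]$ because $0<\sum1/g_i\le\sigma$ and $|w/\sigma|<1/4$.

Each $u_p$ can be computed by enumerating the primes and working modulo $m_p$. This also gives the partial sums. Since $J$ is within $1/4$ of $\sum1/g_i$, it is determined by adding the fractions $u_p/m_p$ to $O(\log P)$ bits of precision. Only a fixed number of integers of $O(\log P)$ bits is stored. ∎

### 4.2 Priced Systems

**Definition 7.** A *priced system* consists of Boolean variables, a circuit $T(x,x')$ on pairs of valuations, a rational price for each variable, and a set of variables called *meters*.

A *run* is a finite sequence of valuations, called steps, in which consecutive steps satisfy $T$. A *cycle* is a nonempty cyclic sequence with this property. A meter *fires* when it is true. The *cost* of a run or cycle is the sum of the prices of the true variables over all steps, plus $1/g$ for every two consecutive firings of a meter at distance $g$. In a cycle, this includes the gap that wraps around.

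A system may also have *counters modulo $P$*. Counter $j$ has associated variables $\mathsf{zero}_j$ and $\mathsf{inc}_j$. Runs and cycles then carry counter values, $\mathsf{zero}_j$ holds exactly when the value is $0$, and the next value is obtained by adding $\mathsf{inc}_j$.

Runs may start anywhere. A system is *$D$-safe* if every run costs at least $-D$. Unrolling shows that every cycle of a safe system has nonnegative cost. A *zero cycle* is a cycle of cost $0$.

We say that $\mathcal S'$ *implements* $\mathcal S$ if either neither system has a zero cycle, or both have one and the shortest in $\mathcal S'$ is at least as long as the shortest in $\mathcal S$. In our constructions, rules about a single step are imposed on both arguments of $T$.

**Counter programs.** We use the classical simulation of logarithmic space by bounded counters [5, 7] in the following form.

> Let $f$ map $P$ and a fixed number of arguments in $[0,P)$ to a fixed number of results in $[0,P)$, and let $f$ be computable in space $O(\log P)$. Then one deterministic program, independent of $P$, computes $f$ in $P^{O(1)}$ steps, using a fixed number of counters modulo $P$ with increments and zero tests.

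Here a decrement is performed as $P-1$ increments, counted on a spare counter. The program first clears its work counters, so their initial values do not matter. A constant $a<P$ can be loaded by repeated doubling, using $O(\log a)$ instructions and $P^{O(1)}$ steps.

We need two such functions. Both return a default result on unsuitable arguments.

- The function $f_1$ takes $a$ as in Lemma 6 and an index $i<P^5$, given by five digits. It replaces $i$ by $i+1$ if $i<\sigma$, and by $1$ otherwise. It then reports whether the new $i$ is a partial sum of the gaps, whether $i\le J$, and whether $i=\sigma$.
- The function $f_2$ takes a code $a$ of a number $k$ and a deterministic Turing machine $M$ over a fixed alphabet. It reports whether $\mathrm{tow}(k)\le\log_2P$ and $M$ accepts the empty word within $\mathrm{tow}(k)$ steps.

Choose absolute constants $d_0,r_0$ such that, for large $P$, loading a constant and running either program takes at most $d_0$ counters and $P^{r_0}$ steps. Now fix
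$$r=\max(r_0+1,9),\qquad d=d_0+r,\qquad b=5(d+1)+1.$$
This is not circular, since $f_1$ receives $r$ as part of its argument. From now on $P\ge P_0$, where $P_0$ is a sufficiently large absolute constant.

**Two classes of systems.**

- A system in $\mathsf{Count}(P)$ is $P^{-3}$-safe and has at most $d$ counters modulo $P$. Its only variable of nonzero price is a *coin* of price $-P^{-r}$.
- A system in $\mathsf{Plain}(P)$ is $b$-safe and has no counters. At most $b$ variables have nonzero price, each of the form $\pm P^{-j}$ with $0\le j\le r+1$.

### 4.3 Replacing Counters by Prices

For positive integers $g$ and $s$,
$$\frac1g+\frac g{s^2}-\frac2s=\frac{(g-s)^2}{gs^2}.\tag{2}$$
This quantity vanishes for $g=s$ and is otherwise at least $1/(s^2(s+1))$.

**Lemma 8.** *Every $\mathcal C\in\mathsf{Count}(P)$ is implemented by a system in $\mathsf{Plain}(P)$.*

*Proof.* Introduce a meter $y_0$, and a meter $y_j$ for each counter $j$. Call these meters *timers*. Each timer is charged $P^{-2}$ at every step. When it fires, it is refunded $1+P^{-2}$ if it also fired at the preceding step, and $2/P$ otherwise. This takes five priced variables per timer.

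With these prices included, a timer gap of length $1$ costs $0$, and a longer gap costs the quantity (2) with $s=P$. Call a timer gap a *fault* if its length is neither $1$ nor $P$. A fault costs at least $1/(P^2(P+1))>2P^{-4}$, and all other timer gaps cost $0$.

A *frame* starts at each firing of $y_0$. The new system stores a valuation $x$ of $\mathcal C$ in variables that are neither priced nor meters. With one auxiliary bit per counter, its circuit enforces the following rules.

1. The timer $y_0$ never fires twice in a row. The valuation $x$ is constant within a frame, and the valuations of consecutive frames satisfy the circuit of $\mathcal C$.
2. There is a new coin of price $-P^{-r-1}$, and a new copy of each meter of $\mathcal C$. They agree with $x$ at the first step of a frame and are false otherwise.
3. Each $y_j$ with $j\ge1$ fires in every frame. It fires at the first step exactly when $\mathsf{zero}_j$ holds in $x$.
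4. A firing of $y_j$ with $j\ge1$ is immediately followed by another exactly when it is the first in its frame and $\mathsf{inc}_j$ holds in $x$.

Cut a run or cycle into frames, allowing incomplete ones at the ends of a run. A frame is *bad* if a fault starts in it. In a run, the first frame and the last two are also bad. All other frames are *good*. By rule 3, every timer firing in a good frame is followed by a later one.

A good frame has length $P$. Let $n_j\in[0,P)$ be the offset of the first firing of $y_j$ in it, and suppose that the next frame is also good.

- If $\mathsf{inc}_j$ is false, the next firing comes $P$ steps later, again at offset $n_j$.
- If $\mathsf{inc}_j$ is true and $n_j<P-1$, the timer fires at offset $n_j+1$, and then at that offset in the next frame.
- If $\mathsf{inc}_j$ is true and $n_j=P-1$, it fires at offset $0$ of the next frame.

Thus consecutive good frames form a run of $\mathcal C$ with counter values $n_j$. Their coins and copied meters cost $1/P$ times the cost of that run, hence at least $-P^{-4}$. A bad frame contains at most one coin, which also costs at least $-P^{-4}$. All remaining gaps of copied meters have positive cost.

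Consider a run with $F$ faults. It has at most $F+3$ bad frames and at most $F+1$ maximal sequences of good frames. Outside its complete gaps, each timer costs at least $-3$. The total cost is at least
$$F\Bigl(\frac1{P^2(P+1)}-\frac2{P^4}\Bigr)-\frac4{P^4}-3(d+1)\ge-b.$$
So the new system is $b$-safe.

A cycle in which $y_0$ never fires has no coins and has positive cost. Any other cycle with $F\ge1$ faults costs at least $F\bigl(1/(P^2(P+1))-2P^{-4}\bigr)>0$. The remaining cycles encode cycles of $\mathcal C$, with length multiplied and cost divided by $P$. Conversely, every cycle of $\mathcal C$ has such an encoding: fire $y_j$ at the offset given by counter $j$, and once more at the next step if $\mathsf{inc}_j$ holds. ∎

### 4.4 Replacing Prices by Smaller Counters

A *watch* consists of $r$ counters. The first is incremented at every step, and each other one whenever all preceding ones are zero. The watch *rings* when all are zero. From any initial values, it rings exactly once every $\rho=P^r$ steps. A *phase* consists of the $\rho$ steps that follow a ring.

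**Lemma 9.** *Every $\mathcal S\in\mathsf{Plain}(P^+)$ is implemented by a system in $\mathsf{Count}(P)$.*

*Proof.* The new system has a watch and an index $i$. It stores a valuation $x$ of $\mathcal S$, again in variables that are neither priced nor meters. The total price $w(x)$ has the form required by Lemma 6. Its code $a$ is one of constantly many constants, selected by at most $b$ bits of $x$.

After every ring, the system restarts its program, loads $a$, and applies $f_1$ to $a$ and $i$. This finishes before the next ring. At that ring it acts on the three reported bits.

- If $i$ is a partial sum of $g_1,\dots,g_m$, a new meter $y$ fires.
- If $i\le J$, the coin is true.
- If $i=\sigma$, a new copy of each meter of $\mathcal S$ fires if that meter is true in $x$. In the next step, $x$ is replaced by a successor under the circuit of $\mathcal S$.

At all other times the coin and the meters are false, and $x$ is unchanged.

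A *block* consists of $\sigma$ phases with indices $1,\dots,\sigma$ that follow a phase with index $\sigma$. In a block, $y$ has the gaps $\rho g_1,\dots,\rho g_m$ and the coin is true $J$ times. Together they cost
$$\frac1\rho\Bigl(\sum_i\frac1{g_i}-J\Bigr)=\frac{w(x)}{\sigma\rho}.$$
The gaps of the copied meters are multiplied by $\sigma\rho$. Hence consecutive blocks encode a run of $\mathcal S$, with cost divided by $\sigma\rho$.

In an arbitrary run, the program works correctly from the first ring onwards. At most $2\sigma+1$ coins lie outside complete blocks. The run therefore costs at least
$$-\frac{2\sigma+1}\rho-\frac b{\sigma\rho}\ge-3P^{5-r}\ge-P^{-3}.$$

Every cycle consists of complete blocks. It thus encodes a cycle of $\mathcal S$, with length multiplied and cost divided by $\sigma\rho$. Conversely, the new system can follow a given cycle of $\mathcal S$ forever. It has finitely many configurations, so some power of that cycle is encoded by a cycle. ∎

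**Proposition 10.** *Given a deterministic Turing machine $M$ over the fixed alphabet and $k$ in unary, one can construct in polynomial time a system in $\mathsf{Plain}(P_0)$ that has a zero cycle exactly when $M$ accepts the empty word within $\mathrm{tow}(k)$ steps. Every zero cycle has length at least $\mathrm{tow}(k)$.*

*Proof.* Let $P_{i+1}=P_i^+$ and $u_i=P_i^{1/(r+2)}/(2r+4)$. By (1) and the choice of $P_0$,
$$u_{i+1}\ge4^{u_i}/(2r+4)\ge2^{u_i}.$$
Hence $P_i\ge\mathrm{tow}(i)$. Let $a$ encode $(M,k)$, and let $\ell$ be $k+1$ plus the bit length of $a$. Then $a<P_\ell$ and $\mathrm{tow}(k)\le\log_2P_\ell$.

Take a system with counters modulo $P_\ell$ and a watch. It computes $f_2$ on $a$ in every phase, and its circuit permits a ring only if the answer is positive. It has no meters and never uses its coin, so it belongs to $\mathsf{Count}(P_\ell)$. It has a cycle exactly when the answer is positive. All its cycles have cost $0$ and length at least $P_\ell$.

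Apply Lemmas 8 and 9 alternately until $\mathsf{Plain}(P_0)$ is reached. Each application adds a constant number of meters, one variable per old meter, and constantly many other variables. Its circuit contains the old circuit once, together with a number of gates linear in the number of variables. The circuits never contain the numbers $P_i$, and intermediate prices are kept symbolically. The construction therefore takes polynomial time. ∎

### 4.5 From Priced Systems to Graphs

All prices now come from a fixed finite set. The following lemma, proved in Appendix B, realizes them in a graph whose nodes all have the same rate.

**Lemma 11.** *From $\mathcal S\in\mathsf{Plain}(P_0)$ one can construct in polynomial time a strongly connected graph with $\lambda\equiv1$ and a rational $R$ such that:*

1. *Every closed walk has average reward at most $R$.*
2. *Some closed walk attains $R$ exactly when $\mathcal S$ has a zero cycle.*
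3. *Every closed walk attaining $R$ is at least as long as the shortest zero cycle of $\mathcal S$.*

*Proof of Theorem 5.* Acceptance within $\mathrm{tow}(k)$ steps, with $k$ in unary, is Tower-hard by the definition of the class. Apply Proposition 10 and Lemma 11. By Theorem 2, the value is attained by a closed walk. Hence $R_{\mathsf{av}}(v_0)\ge R$ exactly when $M$ accepts within the bound. This proves (1).

For (2), let $M$ accept immediately. The graph has $n\le k^{O(1)}$ nodes, and every optimal closed walk has length at least $\mathrm{tow}(k)$. An optimal strategy thus needs at least $\mathrm{tow}(k)/n\ge\mathrm{tow}(k-1)$ states for large $k$. By Theorem 2, $n$ tends to infinity with $k$. ∎

## 5 Conclusion and Open Problems

For one fixed inverse-square profile, robot routing has optimal finite-memory strategies and a Tower-complete value decision problem. Thus the approximation results of [4] for general profiles cannot be improved to an elementary exact algorithm, or to an elementary bound on optimal memory.

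The lower bounds concern exact optimality only. An optimal periodic path has a factor of any length $\ell$ with reward at least $\ell R_{\mathsf{av}}(v_0)$. Closing this factor with at most $n$ further steps loses $O(n\Lambda/\ell)$ in average reward.

Our bounds on the height of the tower are $n^{\Omega(1)}$ and $O(n^2)$ for unit rates, and its exact order remains open. The reduction uses directed edges and the arithmetic of unit fractions. It makes no claim about undirected graphs or geometric decay. It would be interesting to characterize the profiles that admit elementary exact algorithms.

## Appendix

### A Missing Proof from Section 3

*Proof of Lemma 4.* Put $e(C)=c(C)-\theta|C|$, and define
$$h_0=1,\qquad h_{i+1}=n^{h_i}+h_i+q\Lambda\,h_i!,\qquad N=h_n.$$
Let $C$ be a shortest closed walk with $e(C)<0$. We may assume that $|C|>N$.

A *loop* is a factor $ux$ that ends in $u$, where $x$ is nonempty and every node of $x$ occurs in $u$. Then $x$ is a closed walk. Replacing $ux$ by $ux^j$, for $j\ge0$, gives another closed walk, in which each copy of $x$ has the gaps of the closed walk $x$. The only other gaps that change are those spanning the whole factor. They belong to nodes absent from $u$, and they change by $(j-1)|x|$. Call the loop *neutral* if $e(x)=0$.

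**Every factor of $C$ of length $N$ contains a neutral loop.** For some $i<n$, the factor has a subfactor $I$ of length $h_{i+1}$ in which every window of length $h_i$ contains all nodes of $I$. Otherwise we could descend from length $h_n$ to length $h_0$, losing a node each time, and reach a nonempty word with no nodes.

Write $h=h_i$. Two of the first $n^h+1$ windows of $I$ coincide. They give a loop $ux$ in $I$ with $|u|=h$ and $|x|\le n^h$. All gaps of $x$ are at most $h$, so $e(x)$ is a multiple of $1/(q\,h!)$. It is nonnegative because $x$ is shorter than $C$.

Suppose that $e(x)>0$, and delete $x$. The gaps that shrink belong to nodes absent from $I$, so they remain longer than $|I|-n^h>q\Lambda\,h!$. Their total cost increases by less than $1/(q\,h!)\le e(x)$. We obtain a shorter closed walk with negative $e$, a contradiction. Hence the loop is neutral.

**Shortening and pumping.** Define $\hat e$ like $e$, but omit the terms $\lambda(v_t)/g_t$ with $g_t>2N$. Then $\hat e(C)<0$, and the contribution of each position is determined by its node and its $2N$ predecessors.

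Repeated use of Lemma 3(2) gives a closed walk $C'$ with $|C'|\le n^{2N}$ and $\hat e(C')<0$. Every factor of length $N$ of its periodic repetition is a factor of $C$. By integrality, $\hat e(C')\le-1/(q\,(2N)!)$.

Cut $(C')^N$ into pieces of length $N$. Choose a neutral loop $ux$ in each piece and insert $j$ further copies of $x$. The new copies contribute $0$ to $e$, and no old gap shrinks. Every gap longer than $2N$ has a whole piece in its interior, so it grows by at least $j$. The resulting closed walk $C''$ satisfies
$$e(C'')\le N\hat e(C')+\frac{N|C'|\Lambda}j.$$
This is negative for $j=2q\Lambda n^{2N}(2N)!$. Finally,
$$|C''|\le(j+1)Nn^{2N}\le\mathrm{tow}\bigl(O(n)+\log^*(q\Lambda)\bigr).\qquad∎$$

### B Missing Proof from Section 4

We prove Lemma 11. The graph will force the robot to follow a periodic timetable. In each period the robot chooses a value for every variable and a literal in every clause.

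**Normal form.** We may assume that $T$ is a conjunction of clauses with at most three literals, that no clause mentions a variable twice, and that every variable occurs in at most five clauses. Primed and unprimed occurrences are counted together.

To achieve this, introduce a variable for each gate and describe the gates by clauses. Then give each occurrence a fresh copy, linked to the original by a chain of equivalences. All new variables are unprimed and unpriced. Runs and cycles project and lift with the same cost.

Call the variables and clauses *groups*, and let $m$ be their number. The *options* of a variable are its two values, and those of a clause are its literals. A literal option *conflicts* with the variable value that falsifies it. Let $p(o)$ be the price of the variable if $o$ is its value true. For all other options, let $p(o)=0$.

**The graph.** Put $K=448m$ and $H=2K$. The graph has $L$ cyclically ordered layers, and every edge leads to the next layer. A *round* is one pass through the layers.

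For each *slot* $i\in\{0,\dots,K-1\}$ there is a path $A_i$. It is followed by two *tracks*, one *idle* and one *active*, both leading to $A_{i+1\bmod K}$. Idle tracks share no nodes with anything else. There are no edges other than those of the paths described here. The layers form four zones, whose sizes are chosen below.

1. The *slot zone* has $W$ layers and consists of the $K$ disjoint paths $A_i$.
2. The *track zone* has $W$ layers, in which the $H$ tracks are disjoint paths.
3. The *tie zone* has two halves of $W'$ layers each. For $i<K-1$, active tracks $i$ and $i+1$ coincide in the first half if $i$ is even, and in the second half if $i$ is odd.
4. The *work zone* begins and ends with a layer in which each track has its own node. Between them lie a block of $W_\chi$ layers for each conflict $\chi$, a meter block of $Z$ layers, and a tuning block of $U$ layers.

Assign the variables to distinct multiples of $112$ in the first quarter of the slots. Assign the clauses likewise in the third quarter. Between the first and last layers of the work zone, the active track of a group splits into one *lane* per option. Two conflicting lanes coincide in the block of their conflict.

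Cut the lane of each option $o$ into the following *stretches*:

- at most five shared stretches;
- at most six maximal unshared stretches within the conflict blocks;
- one stretch in the meter block;
- two stretches in the tuning block, of lengths $U_o$ and $U-U_o$.

If $o$ is the value true of a meter, its stretch in the meter block is called *free*. Every other stretch gets its own *anchor*. This is a slot whose active track runs through that stretch and shares no other node of the work zone.

For a group at slot $s$, the unshared stretches take their anchors from the $27$ slots $s+4,s+8,\dots,s+108$. First tuning stretches use the offsets $4,8,12$, and second tuning stretches use $100,104,108$. The anchor of a shared stretch is a multiple of $4$. It lies in the fourth quarter of the slots if the literal is unprimed, and in the second quarter if it is primed. All remaining tracks share no nodes in the work zone.

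The graph is strongly connected.

**Claim.** *A round that leads from $A_i$ to $A_{i+1\bmod K}$ follows a track of slot $i$. On the active track of a group, it follows a single lane.*

*Proof.* This is clear if the round starts on the idle track. Otherwise it enters the work zone on an active track $j$ with $|j-i|\le2$. Only tracks whose slots are multiples of $4$ meet in that zone. So reaching the end of track $i$ requires $j=i$, which also determines the route through the tie zone.

An anchor must traverse its stretch and then leave for its own final part, which cannot be entered later. A group cannot take the final part of an anchor. If a variable switches to a clause lane, it has passed the only shared stretch of that lane and cannot return. If a clause switches to a variable lane, it cannot return either, since that lane meets the clause only once. ∎

**Costs of stretches.** From now on we measure gaps in rounds and charge $1/g$ for a gap of $g$ rounds. A closed walk with charge $\theta$ per round has average reward $2-\theta/L^2$.

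Suppose that an anchor visits a node every $H$ rounds. This costs $1/H$ per period. One further visit, at distance $j$ from one of the two surrounding anchor visits, adds
$$\alpha(j)=\frac1j+\frac1{H-j}-\frac1H.$$
The function $\alpha$ is positive and strictly decreasing for $1\le j\le K$. Two further visits, which cut the period into gaps $g_1,g_2,g_3$, add their two $\alpha$-values and also
$$\delta=\frac1{g_2}-\frac1{g_1+g_2}-\frac1{g_2+g_3}+\frac1H.$$
Strict convexity gives $\delta>0$. Its denominator is at most $H^4$, so $\delta\ge H^{-4}$.

For an option $o$, put $\beta(o)=\sum_S|S|\alpha(j_S)$. The sum is over the anchored stretches $S$ of its lane, and $j_S$ is the distance between the slots of its group and of the anchor of $S$. We choose the lengths so that
$$\beta(o)=U\alpha(50)+\frac ZHp(o)\quad\text{for every option }o.\tag{3}$$

Let $Z$ be the least common denominator of all numbers $\xi/(\alpha(j)-\alpha(j'))$, where $1\le j<j'\le108$ and $\xi$ is $1$, one of $\alpha(1),\dots,\alpha(108)$, or some $p(o)/H$. There are constantly many such numbers, each with polynomially bounded denominator. Hence $Z=K^{O(1)}$. Let $W_\chi$ be $bH^4Z$ times the denominators of the two $\alpha$-values of the shared stretch of $\chi$.

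Let $\alpha^+>\alpha(50)>\alpha^-$ be the values for the two tuning stretches of $o$, and let $\beta'(o)$ be the contribution of its other stretches. Equation (3) says that
$$U_o=\frac{U(\alpha(50)-\alpha^-)+Zp(o)/H-\beta'(o)}{\alpha^+-\alpha^-}.$$
Each shared stretch contributes an integer multiple of $Z$ to $\beta'(o)$. Each other stretch in $\beta'(o)$ has length divisible by $Z$ and offset at most $108$. So $U_o$ is an integer whenever $Z$ divides $U$. The differences between $\alpha^+$, $\alpha(50)$ and $\alpha^-$ are at least $K^{-O(1)}$. Hence a polynomially large multiple $U$ of $Z$ gives $0<U_o<U$ for all $o$.

**Regular closed walks.** Call a round *regular* if its gap is $K$ in the slot zone and $H$ in the track zone. Consider a closed walk in which all rounds are regular. Its first two zones cost $W\theta_1$ per round, where $\theta_1=1/K+1/H$.

Its slots repeat with period $K$, so each $A_i$ is always followed by the same slot. Every track is used once in every $H$ rounds. In particular the idle track of $i$ is used, so that slot is $i+1\bmod K$. The Claim therefore applies to every round.

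The tie between slots $i$ and $i+1$ has either the gaps $K-1,K+1$ or the gaps $1,H-1$. Call the walk *aligned* if the first alternative holds for all ties. Let $W'\theta_2$ be the cost per round of the tie zone in an aligned walk. A regular walk that is not aligned pays at least $W'/2$ more in that zone every $H$ rounds.

In an aligned walk we can shift time so that each even slot $s$ is active in the rounds congruent to $s$ modulo $H$. In the $t$-th period of $H$ rounds, the robot chooses a valuation $x_t$ and one literal in each clause.

A *collision* occurs when both groups use a shared stretch between two consecutive visits of its anchor. By the placement of the anchors, this happens exactly when a literal chosen in period $t$ is false in $(x_t,x_{t+1})$. The extra cost of a collision is $W_\chi\delta\ge bZ$.

If a meter fires after $g$ periods, its free stretch costs $Z/(Hg)$. Let $n_0$ be the number of work-zone nodes outside free stretches, and define $\theta_3>0$ by
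$$H\theta_3=n_0/H+mU\alpha(50).$$
By (3), an aligned walk with $\tau$ periods pays in the work zone exactly
$$\tau H\theta_3+\frac ZH\,\mathrm{cost}(x_1,\dots,x_\tau)+\sum_{\text{collisions}}W_\chi\delta.\tag{4}$$
Here the cost of the cyclic sequence is computed as in Definition 7, whether or not the sequence satisfies $T$.

Choose an integer $W'>2H\theta_3$, and put
$$\theta'=W'\theta_2+\theta_3,\qquad\theta=W\theta_1+\theta'.$$
There are three kinds of regular closed walks.

- If the walk is not aligned, its tie zone alone costs more than $\theta'$ per round.
- If it is aligned and has $F\ge1$ collisions, cut the sequence of valuations at the transitions concerned. This leaves at most $F$ runs of $\mathcal S$. By $b$-safety, the last two terms of (4) total at least $F(bZ-bZ/H)>0$.
- If it is aligned and has no collision, the valuations form a cycle of $\mathcal S$. The tie and work zones cost at least $\theta'$ per round, with equality exactly for a zero cycle.

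Conversely, every zero cycle arises from an aligned walk, by choosing true literals. That walk costs $\theta$ per round.

**Arbitrary closed walks.** It remains to exclude closed walks with $F\ge1$ irregular rounds. In a layer with $s$ nodes, the average gap is at most $s$, since the gaps of each visited node add up to the number of rounds. Apply (2) with $s=K$ in the slot zone and $s=H$ in the track zone. The total cost of these zones exceeds $W\theta_1$ times the number of rounds by at least $FW/(2H^3)$.

Let $n'$ be the number of nodes in the tie and work zones. Consider a maximal interval of $\ell$ regular rounds. Its first $H\lfloor(\ell-1)/H\rfloor$ rounds, if there are any, form a closed walk in which all rounds are regular. Closing up changes only the first gap of each node, so it changes the cost in these two zones by at most $n'$. By the regular case, the interval pays at least $(\ell-H)\theta'-n'$ in these zones.

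There are at most $F$ such intervals. The total cost thus exceeds $\theta$ times the number of rounds by at least
$$F\Bigl(\frac W{2H^3}-(H+1)\theta'-n'\Bigr).$$
Neither $\theta'$ nor $n'$ depends on $W$, so a polynomially large $W$ makes this positive.

Set $R=2-\theta/L^2$. Every closed walk has average reward at most $R$. Those attaining $R$ are exactly the aligned, collision-free walks that encode zero cycles, and they spend $HL$ steps on each step of the cycle. All parameters are polynomially bounded and computable in polynomial time. This proves Lemma 11. ∎
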